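# Learning Probabilistic Automata for Branching-Time Model Checking

Claude

*Autonomous unpublished manuscript*

**Abstract—A model learned from runs of a black-box system is useful for verification only if it has the properties of the system. For learned Markov chains, the existing large-sample guarantees for unbounded properties concern linear time and deterministic systems. We give a single computable learner for the full branching-time logic PCTL\*. It reads independent finite runs of unbounded random length and returns finite deterministic Markov chains. If the system is a finite deterministic chain, then almost surely every formula with rational thresholds, including equalities, eventually receives the correct verdict. If the system is any finite chain with hidden state, we interpret nested probabilities as conditional on the observed history. The margin by which a formula holds or fails then converges to the true margin, so the verdict is eventually correct whenever that margin is not zero. This holds more generally for every process whose conditional future laws are totally bounded in total variation. The exception for margin zero cannot be removed: on a family of eight-state hidden chains, no learner is consistent for one fixed formula of nesting depth two. All guarantees are asymptotic, and the learner is not efficient.**

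## I. Introduction

Model checking needs a model, and for legacy or third-party components often only logs are available. Mao et al. [1] proposed to learn a *deterministic labeled Markov chain* (DLMC) from such logs and to verify it in place of the system. Their algorithm AALERGIA, a variant of ALERGIA [4], comes with a guarantee: if the system is itself a DLMC, the probabilities of all LTL properties converge to their true values. The approach was extended to reactive and timed systems in [2], [3] and evaluated empirically in [5].

The guarantee has two restrictions. The first is linear time. It does not cover nested statements such as "the system almost never reaches a situation in which the risk of failure exceeds 10%". An example in [1] shows that estimation errors, however small, falsify a nested formula with an equality threshold. The authors conclude that an extension to PCTL must exclude equalities or settle for approximate satisfaction.

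The second restriction is determinism. Observing a system through a few predicates, as the experiments of [1] do, generally produces a chain with hidden state. For such systems [1] covers only bounded LTL properties.

In this paper we remove both restrictions. With hidden state one must first say what a nested probability means. Conditioning on the hidden state gives a semantics that the runs do not determine, so no learner can follow it. We condition on the observed history instead. On a DLMC this is the standard semantics. In general it gives the risk as seen by someone watching the system.

The proof strategy of [1] is to identify the structure and then use continuity in the transition probabilities. This strategy is not available here. Section V gives a hidden chain on which an arbitrarily small error in one parameter reverses a verdict that is far from every threshold.

In related work, statistical model checking handles nested formulas by assuming indifference regions around the thresholds [6], [7]. Bazille et al. [8] give finite-sample bounds for CTL path probabilities of fully observed chains. Daca et al. [9] study which linear-time distances can be estimated by simulation. De la Higuera and Thollard [10] identify deterministic automata with *rational* probabilities exactly in the limit, which yields correct PCTL\* verdicts for that subclass. We know of no earlier consistency result for nested unbounded properties of systems with hidden state.

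Our contributions are as follows.

1. We give a learner whose finite deterministic models have asymptotically correct margins on all PCTL\* formulas. This holds for every finite hidden chain and for a larger class of infinite-state systems (Theorem 1).
2. On DLMCs with arbitrary real transition probabilities, the same learner is eventually exactly right on each formula, equalities included (Theorem 2). The obstacle found in [1] is therefore a property of frequency estimates and not of the learning problem.
3. No learner has this exactness on all hidden chains (Theorem 3).

Section II introduces the logic and its margins, and Section III describes the learner. Section IV states the convergence results, and Section V gives examples. Appendix A reviews the earlier ideas that we use, and Appendix B contains the proofs.

## II. Preliminaries

### A. Strings and Sources

Let $\Sigma$ be a finite alphabet. A *source* is a probability measure $\mu$ on $\Sigma^\omega$ whose first symbol, its *label*, is almost surely constant. This can always be arranged by prefixing a start symbol. We write $\mu(s)$ for the probability of the prefix $s$, and call $s$ a *history* if $\mu(s)>0$.

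For a history $s=\sigma_0\ldots\sigma_t$, the *residual* $\mu_s$ is the conditional law of $\sigma_t\sigma_{t+1}\ldots$ given $s$. It is again a source. Along a random run, $\mu_t$ denotes the residual of the history up to time $t$. Thus $\mu_0=\mu$, and $(\mu_t)$ is a Markov process.

We use the total variation distance $d(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$, under which the sources form a complete metric space. We write $d_\ell$ for the same distance between the laws of the first $\ell$ symbols.

### B. Markov System Models

A *labeled Markov chain (LMC)* $M$ is a finite Markov chain whose states carry labels from $\Sigma$. We assume that all its initial states have the same label. It defines a source $P_M$, and $P_{M,q}$ is the source obtained by starting in state $q$. We often write $M$ for $P_M$.

$M$ is a *DLMC* if it has one initial state and the successors of each state have distinct labels. The *structure* of a chain consists of its labeled transition graph and its initial states.

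A source is *compact* if its set of residuals is totally bounded under $d$. The following sources are compact.

- Every DLMC, since it has finitely many residuals.
- Every LMC, since its residuals are mixtures of the finitely many $P_{M,q}$.
- Every source whose residuals span a finite-dimensional space, such as an observable operator model [11].
- Every source with the following fading memory: all next-symbol probabilities are at least $c>0$, and histories sharing their last $k$ symbols have next-symbol laws within distance $\epsilon_k$, where $\sum_k\epsilon_k^2<\infty$. The residuals of two such histories have relative entropy at most $(4/c)\sum_{i\ge k}\epsilon_i^2$, and Pinsker's inequality applies.

### C. Probabilistic Branching-Time Logic

The formulas of PCTL\* are

$$\psi::=\mathit{true}\mid\sigma\mid P_{\bowtie r}(\psi)\mid\neg\psi\mid\psi\wedge\psi\mid\bigcirc\psi\mid\psi\,\mathsf U\,\psi ,$$

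with $\sigma\in\Sigma$, $\bowtie\ \in\{\ge,>\}$ and rational $r\in[0,1]$. The operators $P_{=r}$, $\vee$, $\Diamond$, $\Box$ and $\mathsf U^{\le H}$ are abbreviations. Formulas of the first three forms are *atoms*, and Boolean combinations of atoms are *state formulas*. The *depth* of a formula is its nesting depth of $P$-operators, and $|\psi|$ is the size of its syntax tree.

The temporal operators have their usual meaning. The atom $P_{\bowtie r}(\psi)$ holds at time $t$ if a run drawn from $\mu_t$ satisfies $\psi$ with probability $\bowtie r$. For a state formula $\phi$, we write $\mu\models\phi$ if it holds at time 0. In a DLMC we have $\mu_t=P_{M,q_t}$ for the current state $q_t$, so this is the standard semantics [12].

For general LMCs, conditioning on $q_t$ would not define a property of $P_M$. Compare a chain that emits $b$ and then tosses a coin to choose between $a$ and $c$ with a chain that tosses the coin before emitting $b$. They have the same runs, but they would disagree on $P_{\ge1}(\bigcirc P_{=1/2}(\bigcirc a))$.

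We also need to measure how clearly a formula holds. For a bounded random variable $Z$ put

$$q_r(Z)=\sup\{x\in\mathbb R:\ P(Z\ge x)\ge r+x\}\in[-r,1-r].$$

The *margin* $\rho_\phi(\mu)\in[-1,1]$ of a state formula and the margin $\rho_\psi(t)$ of a formula at time $t$ of a run are defined together:

- $\rho_{\mathit{true}}(\mu)=1$, and $\rho_\sigma(\mu)$ is $1$ if $\sigma$ is the label of $\mu$ and $-1$ otherwise.
- $\rho_{P_{\bowtie r}(\psi)}(\mu)=q_r(\rho_\psi(0))$, for a run drawn from $\mu$.
- $\rho_\alpha(t)=\rho_\alpha(\mu_t)$ for an atom $\alpha$.
- Negation changes the sign, and conjunction takes the minimum.
- $\rho_{\bigcirc\psi}(t)=\rho_\psi(t+1)$.
- $\rho_{\psi\mathsf U\chi}(t)=\sup_{j\ge t}\min\{\rho_\chi(j),\rho_\psi(t),\ldots,\rho_\psi(j-1)\}$.

For an LTL formula $\psi$, the margin of $P_{\bowtie r}(\psi)$ is simply $\mu(\psi)-r$.

Let $\phi_\delta$ be obtained by adding $\delta$ to every threshold under an even number of negations, and subtracting it from the others. An operator whose threshold leaves $[0,1]$ is trivially true or false. The margin is the value of $\delta$ at which the verdict changes.

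*Lemma 1:* Let $-1<\delta<1$. If $\rho_\phi(\mu)>\delta$ then $\mu\models\phi_\delta$. If $\rho_\phi(\mu)<\delta$ then $\mu\not\models\phi_\delta$.

Finally, $\phi^{\le H}$ is $\phi$ with every $\mathsf U$ replaced by $\mathsf U^{\le H}$. For $H\ge1$ its margin depends only on the law of the first $|\phi|H+1$ symbols.

## III. Learning

We use the observation model of [1]. The sample $S[n]$ consists of $n$ independent runs of $\mu$, the $i$th cut off after $L_i\ge1$ symbols. The $L_i$ are i.i.d., independent of the runs, and unbounded. The learner is not told the distribution of the $L_i$, the number of states, or whether the system is deterministic.

Let $n_\ell$ be the number of strings of length at least $\ell$. Let $\ell_n$ be the largest $\ell$ with

$$n_\ell\ \ge\ \ell^2\big(|\Sigma|^\ell+\lceil\log_2n\rceil\big), \tag{1}$$

or 1 if there is none, and put $H_n=\lceil\sqrt{\ell_n}\,\rceil$. Let $T^n$ be the tree-shaped DLMC that draws its first $\ell_n$ symbols from the empirical distribution of those $n_{\ell_n}$ prefixes, and then repeats the last symbol forever.

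The tree $T^n$ is a poor model of infinite behavior. We use it only to evaluate bounded formulas, and then look for a finite chain whose *unbounded* margins match the results. Fix an enumeration $\phi^1,\phi^2,\ldots$ of the state formulas, and score a DLMC $A$ by

$$D_n(A)=\sum_{i\le n}2^{-i}\,\big|\rho_{\phi^i}(A)-\rho_{(\phi^i)^{\le H_n}}(T^n)\big| .$$

Fix also an enumeration $B_1,B_2,\ldots$ of the DLMCs with rational probabilities.

**Algorithm 1** Learn

*Input:* a sample $S[n]$. *Output:* a DLMC $A^n$.

1. Compute $\ell_n$, $H_n$ and $T^n$.
2. $(k_n,E^n)\leftarrow \mathit{Exact}(T^n,\ell_n,n)$.
3. **if** $D_n(E^n)\le1/k_n$ **then return** $E^n$.
4. **return** the first of $B_1,\ldots,B_n$ that minimizes $D_n$.

The procedure *Exact* proposes a model under the hypothesis that the system is deterministic. A *class* consists of a DLMC structure and an integer $b\ge1$. We identify it with the compact set of parameter vectors $\theta$ that give each transition of the structure probability at least $1/b$. Enumerate the classes as $K_1,K_2,\ldots$, and call $\theta$ *plausible* if its chain $A_\theta$ satisfies $d_{\ell_n}(A_\theta,T^n)\le1/\ell_n$.

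On a fixed structure, the probability of an LTL property over sets of states is a computable rational function of $\theta$. This follows from the usual product with a deterministic automaton [12], whose bottom components do not depend on $\theta$. By induction on formulas, the set $\{\theta\in K_k:A_\theta\models\phi^i\}$ is therefore effectively semialgebraic over $\mathbb Q$.

Write this set and its complement in $K_k$ as finite unions of sets defined by conditions $g=0$ and $g>0$. Replace each $g>0$ by $g\ge1/b$, for $b=1,2,\ldots$. This gives a computable sequence $C_{k,i,1},C_{k,i,2},\ldots$ of compact semialgebraic sets that cover $K_k$. On each of them the verdict on $\phi^i$ is constant.

**Algorithm 2** *Exact*

1. Let $k$ be least such that $K_k$ contains a plausible vector. Let $G$ be the set of plausible vectors in $K_k$.
2. **for** $i=1,\ldots,n$: find the least $j$ with $G\cap C_{k,i,j}\ne\emptyset$, and set $G\leftarrow G\cap C_{k,i,j}$.
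3. **return** $k$ and $A_\theta$, for some $\theta\in G$ with real algebraic coordinates.

Step 1 terminates because $T^n$ is itself a DLMC. Testing a semialgebraic set for emptiness and finding an algebraic point in it are effective [13].

The score $D_n$ is also computable. On a finite DLMC each margin takes finitely many values, and the event $\rho_\psi(0)\ge x$ is an LTL property over sets of states. The law of $\rho_\psi(0)$, and hence $q_r$, is therefore obtained by ordinary model checking.

## IV. Convergence Analysis

The analysis rests on three facts about margins. The first holds for all sources, and its bound does not depend on the number of temporal operators.

*Lemma 2:* If the state formula $\phi$ has depth $j$, then

$$|\rho_\phi(\mu)-\rho_\phi(\nu)|\le3\,d(\mu,\nu)^{2^{-j}} .$$

The second says that one common time bound can be used for all operators of a formula.

*Proposition 1:* If $\mu$ is compact, then $\rho_{\phi^{\le H}}(\mu)\to\rho_\phi(\mu)$ as $H\to\infty$, for every state formula $\phi$.

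The third says that finite deterministic models are expressive enough. It does not follow from Lemma 2, because a compact source need not be close in total variation to any DLMC.

*Proposition 2:* Let $\mu$ be compact, let $\Phi$ be a finite set of state formulas, and let $\epsilon>0$. Then some DLMC $A$ with rational probabilities satisfies $|\rho_\phi(A)-\rho_\phi(\mu)|\le\epsilon$ for all $\phi\in\Phi$.

These facts lead to the main theorem. Below, $A^n$ is the output of Algorithm 1, and "a.a." means "for all but finitely many $n$".

*Theorem 1:* Let $\mu$ be a compact source, for instance any LMC. With probability one,

$$\lim_{n\to\infty}\rho_\phi(A^n)=\rho_\phi(\mu)\qquad\text{for all state formulas }\phi .$$

Together with Lemma 1 this gives the following.

*Corollary 1:* Let $\mu$ be compact. With probability one, for every state formula $\phi$ and every $\delta\in(-1,1)$ other than $\rho_\phi(\mu)$,

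$$A^n\models\phi_\delta\iff\mu\models\phi_\delta\qquad\text{a.a.}$$

In particular, the verdict on $\phi$ is eventually correct whenever $\rho_\phi(\mu)\neq0$.

Applied to formulas of depth one, Theorem 1 also shows that all LTL probabilities converge. Corollary 1 says nothing at margin zero, which includes every true formula of the form $P_{=r}(\psi)$ or $P_{\ge1}(\psi)$. For deterministic systems this exception disappears.

*Theorem 2:* Let $\mu=P_M$ for a DLMC $M$ with arbitrary real transition probabilities. With probability one, for every state formula $\phi$,

$$A^n\models\phi\iff M\models\phi\qquad\text{a.a.}$$

With hidden state the exception is unavoidable, whatever form the learned model takes.

*Theorem 3:* There are a state formula $\phi^*$ of depth two and LMCs $M_\theta$, $1/2<\theta<1$, with a common eight-state structure, such that the following holds. No sequence of decision rules based on $S[n]$, even randomized or non-computable, decides $M_\theta\models\phi^*$ correctly with probability tending to one for every $\theta$.

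Depth two is the least possible in Theorem 3. Run Algorithm 2 with classes of LMCs, treating initial probabilities as parameters too, and with formulas of depth at most one. The proof of Claim 5 in Appendix B applies unchanged. It gives eventually correct verdicts on those formulas for every LMC.

## V. Examples

*A fair coin from a biased one.* Consider the DLMC that tosses a coin of bias $p\in(0,1)$ twice, announces *head* after 01 and *tail* after 10, and otherwise starts again. It satisfies $P_{=1/2}(\Diamond\mathit{head})$ for every $p$.

Frequency estimates assign slightly different biases to the three tossing states, and so generally violate this formula. Exact identification as in [10] helps only if $p$ is rational. By Theorem 2, our learned models eventually satisfy the formula for every real $p$.

*A hidden bit.* For $0<\theta<1$, the LMC $M_\theta$ has states $(\sigma,h)$, with label $\sigma\in\{a,b,c_0,c_1\}$ and a hidden bit $h$. Put $p_0=1/2$ and $p_1=\theta$. In each step the chain does one of the following.

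- With probability $p_h/2$ it emits $a$ and keeps $h$.
- With probability $(1-p_h)/2$ it emits $b$ and keeps $h$.
- With probability $1/2$ it emits $c_h$ and redraws $h$ uniformly.

It starts with label $c_0$ and uniform $h$. Suppose that $i$ symbols $a$ and $j$ symbols $b$ have been seen since the last $c_0$ or $c_1$. The odds for $h=1$ are then

$$o=(2\theta)^i(2-2\theta)^j, \tag{2}$$

and the next symbol is $c_1$ with probability $o/(2+2o)$. Almost surely, every pair $(i,j)$ occurs infinitely often.

Consider the formula $P_{>1/2}(\Diamond P_{>3/8}(\bigcirc c_1))$. For $\theta=1/2$ the inner probability is always $1/4$, and the margin is $-1/8$. For every other $\theta$ the odds are unbounded along the run, and the margin is $+1/8$.

So if the true value is $1/2$, the correct structure with any inexact estimate of $\theta$ gives a wrong verdict, and it does so with a margin that does not shrink. The jump also rules out any bound on the required sample size that is uniform over this family. Theorem 1 nevertheless applies at every $\theta$.

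*Sources that are not compact.* Some assumption on the source is needed in Theorem 1. Take the point masses on single infinite words with a fixed first symbol. The formula $P_{>1/2}(\Box\Diamond a)$ has margin $\pm1/2$ on them, and its verdict is a nowhere continuous function of the word. The argument for Theorem 3 shows that no learner is consistent on all of them.

## VI. Conclusion

Finite deterministic models, learned from passive observations, suffice in the limit for branching-time verification. For deterministic systems each PCTL\* verdict is eventually exact. For systems with hidden state, under the observation-based semantics, each verdict with nonzero margin is eventually correct, and no learner can be right on all the remaining ones.

Algorithm 1 establishes what can be learned, but its enumerations make it impractical. For a single formula they are not needed, since the proof of Theorem 1 shows that $\rho_{\phi^{\le H_n}}(T^n)$ is already a consistent estimate of the margin. We leave open whether a state-merging algorithm can achieve the guarantee of Theorem 1.

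## Appendix A. Consistency: A Review

Both of our algorithms are instances of Angluin's learning by enumeration [14], which also underlies the analysis in [1]. Algorithm 2 uses an idea from Cover's test for the rationality of a mean [15] and from the topological criterion of Dembo and Peres [16]: hypotheses that are countable unions of closed sets can be tested in the limit. We nest such tests so that one model answers all of them. The use of Baire category in Theorem 3 is in the same tradition. The amplification of a small parameter difference by long words is familiar from probabilistic automata [17].

Conditioning on an observer's history is standard in logics of knowledge and probability [18]. Margins combine the min/max semantics of [19] with the relaxation of thresholds used in [20].

Lemma 3 below is a quantitative relative of the merging theorem of Blackwell and Dubins [21]. Lemma 4 follows the classical theory of equicontinuous Markov operators [22]. Evaluating subformulas backwards along a run, one at a time, is the technique of Courcoubetis and Yannakakis [23].

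The main new steps are Propositions 1 and 2. The difficulty in Proposition 2 is that an event of tiny probability in a recurrent part of a finite model occurs almost surely. Rounding residuals to a finite net could therefore create behavior that the system never shows. We prevent this by merging histories only when they permit exactly the same vectors of subformula values.

## Appendix B. Proofs

We use two elementary observations throughout. First, the Boolean and temporal operators do not increase uniform differences between margins. Second,

$$P(|Z-Z'|>\epsilon)\le\epsilon\quad\Longrightarrow\quad|q_r(Z)-q_r(Z')|\le\epsilon , \tag{3}$$

because $P(Z'\ge x-\epsilon)\ge P(Z\ge x)-\epsilon$. By coupling, the conclusion of (3) also holds if the laws of $Z$ and $Z'$ are within $\epsilon$ in total variation.

*Proof of Lemma 1:* We show by induction, for all formulas, times and $\delta\in(-1,1)$, that $\rho_\psi>\delta$ implies $\psi_\delta$, and that $\psi_\delta$ implies $\rho_\psi\ge\delta$. The Boolean and temporal cases are immediate, using $(\neg\psi)_\delta=\neg(\psi_{-\delta})$.

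For $P_{\bowtie r}(\psi)$ let $Z=\rho_\psi(0)$. If $q_r(Z)>\delta$, then for some $x>\delta$ we have $P(\psi_\delta)\ge P(Z\ge x)\ge r+x>r+\delta$. If $P(\psi_\delta)\ge r+\delta$, then $P(Z\ge\delta)\ge r+\delta$, and so $q_r(Z)\ge\delta$. ∎

*Lemma 3:* Let $d(\mu,\nu)\le\eta^2$ with $0<\eta\le1$. Runs of $\mu$ and $\nu$ can be coupled so that, with probability at least $1-3\eta$, they are equal and $d(\mu_t,\nu_t)\le\eta$ for all $t$.

*Proof:* A maximal coupling puts the measure $\pi=\mu\wedge\nu$, of mass at least $1-\eta^2$, on the diagonal. Let $W$ be the prefix-free set of common histories $s$ at which $d(\mu_s,\nu_s)>\eta$ holds for the first time. For $s\in W$ put $m=\max(\mu(s),\nu(s))$. Then $\pi(s)\le(1-\eta)m$, so

$$\eta\,\pi(s)\le m-\pi(s)\le(\mu-\pi)(s)+(\nu-\pi)(s).$$

Summing over $W$ gives $\sum_{s\in W}\pi(s)\le2\eta$. The total failure probability is at most $\eta^2+2\eta\le3\eta$. ∎

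*Proof of Lemma 2:* At depth 0 the margins are equal unless the labels differ, in which case $d(\mu,\nu)=1$. For the induction step it suffices to treat $P_{\bowtie r}(\psi)$ of depth $j$, with $d(\mu,\nu)=\eta^2>0$.

Put $\epsilon=3\eta^{2^{-(j-1)}}\ge3\eta$. On the good event of Lemma 3, the margins of the atoms of $\psi$ differ by at most $\epsilon$ at all times. Hence so do the margins of $\psi$. Now apply (3). ∎

### Minimal sets and patterns

A set of sources is *invariant* if it contains all residuals of its members. For a fixed string $s$, the map $\nu\mapsto\nu(s)$ is continuous, and $\nu\mapsto\nu_s$ is continuous where $\nu(s)>0$. So the closure $X_\mu$ of the residuals of a compact source $\mu$ is compact and invariant.

A *minimal set* is a nonempty compact invariant set that is minimal under inclusion. By Zorn's lemma, every nonempty compact invariant set contains one. The residuals of any member of a minimal set are dense in that set.

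We will use the following fact twice.

(H) Let $X$ be compact and invariant, and let $O$ be open. Suppose that every $\nu\in X$ has a residual in $O$. Then there are $t_1$ and $c>0$ such that, from every $\nu\in X$, the process $(\nu_t)$ visits $O$ within $t_1$ steps with probability at least $c$.

Indeed, a string that leads $\nu$ into $O$ does the same for all nearby sources, with probability bounded below. Finitely many such neighborhoods cover $X$.

Call $\mu$ *settled* if there is a time $t_0$ such that every possible value of $\mu_{t_0}$ belongs to a minimal set. Settled sources are compact.

*Lemma 4:* Every compact source is a limit, under $d$, of settled sources.

*Proof:* Let $Y$ be the union of the minimal subsets of $X_\mu$, and let $0<\eta<1$. Every $\nu\in X_\mu$ has a residual at distance less than $\eta^2$ from $Y$, because $X_\nu$ contains a minimal set. By (H) and the Markov property, there is a $t_0$ such that $(\mu_t)$ comes this close to $Y$ by time $t_0$ with probability at least $1-\eta$.

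Apply Lemma 3 from the first such time. Since $Y$ is invariant, $\mu_{t_0}$ is within $\eta$ of a member of $Y$ with probability at least $1-4\eta$.

Define a source that follows $\mu$ until time $t_0$ and then continues as such a member. If there is none, it repeats its last symbol forever, which is a one-point minimal set. This source is settled and within $5\eta$ of $\mu$. ∎

Now fix a settled source $\mu$, a number $\epsilon>0$, and a finite set $\Psi$ of formulas closed under subformulas, including those below $P$-operators. Choose a grid $x+\epsilon\mathbb Z$ that avoids the countably many numbers $\rho_\alpha(\mu_s)$, where $\alpha\in\Psi$ is an atom and $s$ is a history.

Let the *color* $\lambda(\nu)$ be the vector of the $\rho_\alpha(\nu)$, rounded down to the grid. There are finitely many colors. By Lemma 2, $\lambda$ is constant in a neighborhood of each $\mu_s$.

Given any sequence of colors $\lambda_0\lambda_1\ldots$, evaluate the formulas of $\Psi$ by the rules for margins, reading the values of atoms from the colors. Call the results $v_t(\psi)$. The vectors $v_t$ range over a finite set. For the colors $\lambda_t=\lambda(\mu_t)$ we have $|v_t(\psi)-\rho_\psi(t)|\le\epsilon$. Since

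$$v_t(\psi\mathsf U\chi)=\max\{v_t(\chi),\ \min(v_t(\psi),v_{t+1}(\psi\mathsf U\chi))\},$$

there is a function $F$ with

$$v_t=F(\lambda_t,v_{t+1}). \tag{4}$$

The recursion (4) restricts to every subformula-closed subset of $\Psi$.

Let $y$ be a possible value of $\mu_{t_0}$, and consider a run of $y$. A *pattern* is a nonempty word of colors that occurs along this run with positive probability.

*Lemma 5:* For such a $y$ the following hold.

(a) For each pattern $w$ there are $C,c>0$ such that, for all $t$ and $H$, an occurrence of $w$ starts in $[t,t+H]$ with probability at least $1-Ce^{-cH}$.

(b) There are a pattern $w$ and a vector $v^*$ such that, almost surely, $v_t=v^*$ whenever an occurrence of $w$ starts at $t$.

(c) Let $\chi\in\Psi$, and let $m_\chi$ be the largest value that $v_t(\chi)$ takes with positive probability at any time $t$. There is a pattern at whose start, almost surely, $v_t(\chi)=m_\chi$.

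*Proof:* (a) The pattern is produced by some string from some residual $z$ of $y$. All sources in a neighborhood of $z$ give that string probability bounded below, and have the same colors along it. Apply (H) to this neighborhood and the minimal set containing $y$. From every point of that set, $w$ then occurs within a bounded number of steps with probability bounded below. Iterating gives (a).

(b) and (c). Say that a pattern *determines* a subformula-closed set $\Psi'$ if it has the property in (b) for the coordinates in $\Psi'$. If $w$ determines $\Psi'$, then by (4) so does every pattern ending in $w$.

Suppose that $w$ determines $\Psi'$ and that $\chi\in\Psi'$. With positive probability $v_t(\chi)=m_\chi$ at some time $t$, and by (a) an occurrence of $w$ almost surely starts later. Hence some pattern $w'$ ending in $w$ starts, with positive probability, at a time when $v_t(\chi)=m_\chi$. Since $w'$ determines $\Psi'$, this value is taken at all its occurrences. So (c) holds for the members of $\Psi'$.

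We now enlarge $\Psi'$ one formula at a time, starting from the empty set and any pattern.

- For an atom or a Boolean combination, keep $w$.
- For $\bigcirc\psi$, extend $w$ by one color on the left to a pattern. This is possible because $w$ occurs at positive times.
- For $\psi\mathsf U\chi$, use $w'$. At its start $\chi$ has the value $m_\chi$, which is almost surely never exceeded. So $\psi\mathsf U\chi$ has the value $m_\chi$ there too. ∎

### Bounded horizons

*Proof of Proposition 1:* We use induction on the depth, the case of depth 0 being trivial. By Lemma 2, the functions $\rho_\phi$ and $\rho_{\phi^{\le H}}$ are equicontinuous, uniformly in $H$. This has two consequences. By Lemma 4 it suffices to treat settled $\mu$. Moreover, the convergence given by the induction hypothesis is uniform on $X_\mu$.

It suffices to consider $\phi=P_{\bowtie r}(\psi)$. Fix $\epsilon$, and use the colors above, with $\Psi$ the set of subformulas of $\psi$. Let $v^H_t$ be computed from the same colors as $v_t$, but with $\mathsf U^{\le H}$ in place of $\mathsf U$. By the induction hypothesis, for large $H$ we have

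$$|v^H_0(\psi)-\rho_{\psi^{\le H}}(0)|\le2\epsilon$$

on all runs. Since $\epsilon$ is arbitrary, by (3) it is enough to prove $P(v_0^H(\psi)=v_0(\psi))\to1$.

Condition on one of the finitely many histories up to time $t_0$, and put $k=|\psi|$. Consider the following event: for every $\chi\in\Psi$ and every $t\le kH$, there is a time $t'\in[\max(t,t_0),\,t+H]$ with $v_{t'}(\chi)=m_\chi$. By Lemma 5(a),(c) and a union bound, its probability is $1-O(He^{-cH})$. Also, almost surely $v_j(\chi)\le m_\chi$ for all $j\ge t_0$.

On this event, consider the supremum defining an until formula with right argument $\chi$, at a time $t\le kH$. No term with index $j>t'$ exceeds the term with index $t'$. So the supremum may be restricted to $j\le t+H$.

It follows by induction on $i$ that $v_t^H$ and $v_t$ agree on subformulas of size $i$ at all times $t\le(k-i)H$. Taking $i=k$ completes the proof. ∎

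### Finite deterministic models

*Proof of Proposition 2:* By Lemmas 2 and 4 we may assume that $\mu$ is settled. Use the colors above, with $\Psi$ the set of all subformulas of $\Phi$. We construct a model whose error is at most $6j\epsilon$ at depth $j$. This suffices because $\epsilon$ is arbitrary.

For a history $s$, let $\kappa(s)$ be the law of $v_0$ under $\mu_s$, and let $V(s)$ be its support. By (4), for every history $s\sigma$,

$$F(\lambda(\mu_s),V(s\sigma))\subseteq V(s). \tag{5}$$

Let $su$ be a history with $|u|=h$, and count time from $s$. Each vector in $V(su)$ yields vectors at times $h-1,\ldots,0$ by applying (4) backwards along $u$. Say that $u$ *fixes* time $j<h$ if the vector obtained at time $j$ is the same for all members of $V(su)$.

*Claim 1:* For all $s$ and $j$, the $\mu_s$-probability that the next $h$ symbols fix time $j$ tends to 1 as $h\to\infty$.

*Proof of Claim 1:* Almost surely the pattern of Lemma 5(b) occurs after time $j$ and after the source has settled. Suppose that such an occurrence ends before time $h$. Each member of $V(su)$ has positive conditional probability, so it must yield $v^*$ at the start of the occurrence. By (4), the vector at time $j$ is then determined.

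We now build the model. Partition the possible laws of $v_0$ into finitely many cells of diameter at most $\epsilon$. The *type* of a history $s$ consists of its last symbol, the set $V(s)$, and the cell of $\kappa(s)$. Choose one representative history for each of the finitely many types that occur, letting the initial history represent its own type.

By Claim 1 there is an $h\ge1$ such that, for every representative $z$:

(i) With $\mu_z$-probability at least $1-\epsilon$, the next $h$ symbols fix time 0.

(ii) Whenever $v_t(\chi)=x$ has positive probability under $\mu_z$ for some $t$, there is a continuation of length $h$ that fixes some time at a vector with $\chi$-coordinate $x$.

Only finitely many triples $(z,\chi,x)$ occur in (ii), so one $h$ serves for all of them.

The states of $A$ are the pairs $(z,u)$, where $z$ is a representative, $|u|<h$, and $zu$ is a history. The state $(z,u)$ is labeled by the last symbol of $zu$ and carries the color $\lambda(\mu_{zu})$. On a symbol $\sigma$ that is possible after $zu$, it moves to $(z,u\sigma)$ if $|u\sigma|<h$. Otherwise it moves to $(z',e)$, where $z'$ represents the type of $zu\sigma$ and $e$ is the empty string. The start state is the initial history paired with $e$.

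The transition probabilities are rational approximations of those of $\mu_{zu}$, with the same support. We take them so close that the law of any $h$ consecutive steps changes by at most $\epsilon$. Then $A$ is a DLMC.

Write $V(z,u)=V(zu)$. Representatives preserve $V$, so (5) holds along every transition of $A$. Let $v_t^A$ be the vectors computed from the colors carried along a run $q_0q_1\ldots$ of $A$.

*Claim 2:* From every state of $A$, almost surely $v_0^A\in V(q_0)$.

*Proof of Claim 2:* We prove this for the restrictions to subformula-closed sets $\Psi'$, adding one formula at a time. By the Markov property, the induction hypothesis holds at all times. So, almost surely, for every $t$ some member of $V(q_t)$ agrees with $v_t^A$ on $\Psi'$.

It suffices to find a single time $t$ at which some member of $V(q_t)$ agrees with $v_t^A$ on the enlarged set. Equations (4) and (5) then carry the agreement back to time 0. For atoms and Boolean combinations, time 0 works. For $\bigcirc\psi$, take the vector at time 1 and apply $F$ once.

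Consider $\psi\mathsf U\chi$. The run almost surely enters a bottom strongly connected component $B$ of $A$. Let $m$ be the largest value that $v_0^A(\chi)$ takes with positive probability from a state in $B$. By the ergodic theorem, almost surely there is a time $t$ with $q_t\in B$ and $v_t^A(\chi)=m$. Later values do not exceed $m$, so $v_t^A(\psi\mathsf U\chi)=m$.

Let $q_t=(z,u)$. Then $(z,e)\in B$, because every cycle through $(z,u)$ passes through $(z,e)$.

Suppose that $\chi$ takes a value $x$ with positive probability at some time under $\mu_z$. Follow in $A$ the continuation given by (ii). At its end, by the induction hypothesis, the $\Psi'$-coordinates almost surely agree with a member of the corresponding set $V$. So $\chi$ takes the value $x$ with positive probability inside $B$, and $x\le m$.

Thus under $\mu_z$, and hence under $\mu_{zu}$, the value of $\chi$ almost surely never exceeds $m$. Every member of $V(q_t)$ therefore has $\psi\mathsf U\chi$-coordinate at most $m$. A member that agrees with $v_t^A$ on $\Psi'$ has $\chi$-coordinate $m$, so its $\psi\mathsf U\chi$-coordinate is exactly $m$. This is the required agreement.

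*Claim 3:* From every state $(z,u)$, the law of $v_0^A$ is within $4\epsilon$ of $\kappa(zu)$.

*Proof of Claim 3:* From $(z,e)$, couple the first $h$ symbols with those of $\mu_z$. With probability at least $1-2\epsilon$ they agree and fix time 0. By Claim 2, the two vectors at time 0 are then equal. So the bound $2\epsilon$ holds at the states $(z,e)$.

From a general state $(z,u)$, couple the remaining $h-|u|$ symbols, at cost $\epsilon$. Passing to the representative changes $\kappa$ by at most $\epsilon$, and the bound just proved adds $2\epsilon$. The vector at time 0 is the same function of the vector at the end of the block in both processes, by (4). This proves the claim.

Finally we show that every atom $\alpha\in\Psi$ of depth $j$ satisfies

$$|\rho_\alpha(P_{A,(z,u)})-\rho_\alpha(\mu_{zu})|\le6j\epsilon$$

at every state. This is clear for $j=0$. Let $\alpha=P_{\bowtie r}(\psi)$. Along runs of $A$, the margin of $\psi$ is within $6(j-1)\epsilon+\epsilon$ of $v_0^A(\psi)$, by the induction hypothesis. Along runs of $\mu_{zu}$, it is within $\epsilon$ of $v_0(\psi)$. Claim 3 and three applications of (3) give the bound.

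Taking the start state and Boolean combinations of atoms completes the proof. ∎

### Consistency of the learner

*Proof of Theorems 1 and 2:* By the strong law of large numbers, $n_\ell/n\to P(L_1\ge\ell)>0$ for every $\ell$. Hence $\ell_n\to\infty$ almost surely.

Condition on the lengths. When (1) holds for $\ell=\ell_n$, Hoeffding's inequality and a union bound over the subsets of $\Sigma^\ell$ give

$$P\big(d_\ell(T^n,\mu)>1/\ell\big)\le2^{|\Sigma|^\ell}e^{-2n_\ell/\ell^2}\le n^{-2}.$$

By the Borel–Cantelli lemma, with probability one,

$$\ell_n\to\infty\quad\text{and}\quad d_{\ell_n}(T^n,\mu)\le1/\ell_n\ \text{ a.a.} \tag{6}$$

The rest of the proof is deterministic on this event. Put

$$D(A)=\sum_{i\ge1}2^{-i}|\rho_{\phi^i}(A)-\rho_{\phi^i}(\mu)|.$$

*Claim 4:* $\sup_A|D_n(A)-D(A)|\to0$, and $\min_{i\le n}D_n(B_i)\to0$.

*Proof of Claim 4:* Fix $\phi$ of depth $j$. For large $n$, the margin of $\phi^{\le H_n}$ depends only on the first $\ell_n$ symbols. We may therefore replace $\mu$ by the source that follows it for $\ell_n$ symbols and then repeats the last one. Lemma 2 and (6) give

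$$|\rho_{\phi^{\le H_n}}(T^n)-\rho_{\phi^{\le H_n}}(\mu)|\le3\,\ell_n^{-2^{-j}}\to0.$$

By Proposition 1, $\rho_{\phi^{\le H_n}}(T^n)\to\rho_\phi(\mu)$. Dominated convergence gives the first assertion. The second follows because $\inf_iD(B_i)=0$ by Proposition 2.

*Claim 5:* If $\mu$ is not the law of a DLMC, then $k_n\to\infty$. If it is, then $k_n$ is eventually constant, and for each $i$ the model $E^n$ agrees with $\mu$ on $\phi^i$ a.a.

*Proof of Claim 5:* Let $C$ be a compact subset of a class. If $C$ contains a vector whose chain has law $\mu$, that vector is plausible a.a. Otherwise, the compact sets

$$\{\theta\in C:\ d_\ell(A_\theta,\mu)\le2/\ell\}$$

decrease in $\ell$ and have empty intersection. They are then empty for large $\ell$, and by (6) the set $C$ contains no plausible vector a.a.

Applying this to the classes themselves proves the assertions about $k_n$. In the deterministic case, its eventual value $k$ is the index of the first class that contains a vector with law $\mu$.

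Define $j_1,j_2,\ldots$ successively, with $j_i$ least such that $C_{k,1,j_1}\cap\cdots\cap C_{k,i,j_i}$ contains a vector with law $\mu$. Such an index exists because the sets $C_{k,i,j}$ cover $K_k$. For each $i$, only finitely many compact sets are involved in these choices. So Algorithm 2 makes the same first $i$ choices a.a.

The parameters of $E^n$ then lie in $C_{k,i,j_i}$. The verdict on $\phi^i$ is constant on this set, and the set contains a vector with law $\mu$. This proves the claim.

Suppose first that $\mu$ is not the law of a DLMC. Then

$$D_n(A^n)\le\max\{1/k_n,\ \min_{i\le n}D_n(B_i)\}\to0.$$

By Claim 4, $D(A^n)\to0$, so every margin converges.

Suppose now that $\mu$ is the law of a DLMC. Apply Claim 5 to the formulas $\phi_\delta$ with rational $\delta$. By Lemma 1, all margins of $E^n$ converge to those of $\mu$. Hence $D(E^n)\to0$, and by Claim 4, $D_n(E^n)\to0$. Since $k_n$ is eventually constant, Algorithm 1 returns $E^n$ a.a. This completes the proof of both theorems. ∎

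*Proof of Theorem 3:* Take the chains $M_\theta$ of Section V and the formula

$$\phi^*=P_{>1/2}\big(\Diamond\big((a\vee b)\wedge P_{=1/4}(\bigcirc c_1)\big)\big).$$

The inner equality holds exactly when the odds (2) equal 1. Every pair $(i,j)$ occurs almost surely. So $M_\theta\models\phi^*$ if and only if $(2\theta)^i(2-2\theta)^j=1$ for some $(i,j)\ne(0,0)$. For $1/2<\theta<1$, this says that

$$g(\theta)=\frac{\log(2\theta)}{-\log(2-2\theta)}$$

is rational. The function $g$ is positive and analytic, and it tends to 1 and 0 at the two endpoints. It is therefore nonconstant on every interval. Both verdicts occur on dense sets of parameters, so the indicator of $M_\theta\models\phi^*$ is nowhere continuous.

Let $u_n(\theta)$ be the probability that the $n$th decision rule answers "true". The sample space is countable, and the probability of each sample is continuous in $\theta$. By Scheffé's lemma, $u_n$ is continuous.

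If the rules were consistent at every $\theta$, the functions $u_n$ would converge pointwise to the indicator. By Baire's theorem, a pointwise limit of continuous functions on an interval has a point of continuity [24, Ch. 7]. This is a contradiction. ∎
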